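\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathrm{Rad}_n}
\newcommand{\Rn}{\mathfrak{R}_n}
\newcommand{\eps}{\varepsilon_n}

\title{Two-Sided Balancing and Optimal Doubly Robust Rates\\ for Learning Dose-Response Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the average dose-response function (ADRF) when the outcome regression and the treatment density are modeled by arbitrary bounded function classes. For classes of Rademacher complexity $O(n^{-1/2})$, one of which is correctly specified, Nie, Ye, Liu and Nicolae obtained the $L^2$ rate $n^{-1/3}\sqrt{\log n}+r_1r_2$, where $r_1$ and $r_2$ are the errors of the two fitted functions. Other doubly robust estimators improve the first term but keep the product, which can be nearly as large as $n^{-1/4}$. We construct an estimator that attains the optimal rate $n^{-2/5}$ under the same assumptions, with no product term and without knowing which class is correct. More generally, we determine up to constants the minimax rate for an $s$-smooth ADRF in terms of the approximation errors and complexities of the two classes. The estimator attains it without knowledge of the approximation errors. Complexity enters with the exponent $(2s+1)/(2s+2)$, whereas for scalar effects it enters linearly.
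\end{abstract}

\section{Introduction}

The effect of a dose, a price or a duration is usually summarized by the average dose-response function (ADRF) $\psi$. With observational data, estimating $\psi$ requires a model $\Q$ for the outcome regression $\mu$ or a model $\U$ for the conditional treatment density $\pi$. A doubly robust estimator uses both and is consistent when either is correct.

\citet{nie} developed such an estimator for neural networks, called functional targeted regularization. They assume bounded second derivatives, classes of Rademacher complexity $O(n^{-1/2})$, and uniform consistency of one of the two fits. Their Theorem~2 gives
\begin{equation}\label{eq:old}
\|\hat\psi-\psi\|_2=O_p\big(n^{-1/3}\sqrt{\log n}+r_1(n)r_2(n)\big),
\end{equation}
where $r_1$ and $r_2$ are the sup-norm rates of $\hat\pi$ and $\hat\mu$. Regression on pseudo-outcomes replaces the first term by $n^{-2/5}$, the rate of a randomized trial \citep{kennedy17,semenova,bonvini}. A product of estimation errors remains in these bounds. If one class is misspecified, the product is of the order of the error in learning the other function on the entire covariate space. In that case these results guarantee consistency, but not the optimal rate.

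Our first contribution is an estimator that removes the product. Under the assumptions behind (\ref{eq:old}) it satisfies
\[
\|\hat\psi-\psi\|_2=O_p(n^{-2/5}),
\]
whichever class is correct and however slowly the correct one can be fitted. The estimator weights the outcomes. Its weights balance the class $\Q$, and they also balance one further outcome function that has been calibrated against $\U$. We call this \emph{two-sided balancing}.

Our second contribution is the minimax rate when both classes may be misspecified and of any size. Suppose that $\psi$ is $s$-smooth, that the classes have $L^2$ approximation errors $a_\mu,a_\pi$, and that both have complexity at most $R$. In the worst case over such classes, the rate is
\begin{equation}\label{eq:equal}
n^{-s/(2s+1)}+R^{\kappa}+\min\{a_\mu,\ a_\pi,\ (a_\mu a_\pi)^{\kappa}\},\qquad \kappa=\frac{2s+1}{2s+2}.
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} give matching upper and lower bounds, also for unequal complexities. For scalar parameters, the separation of approximation error from complexity is due to \citet{gu-sade}, \citet{gu-tame} and \citet{hu}, and we use balancing and calibration devices from that line of work (Section \ref{sec:related}). The rate for a curve is different because confounding can concentrate on a short range of doses.

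\paragraph{Notation}
We write $\P f=\int f\,d\P$. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to Lebesgue measure. The $\tau_i$ are independent random signs, and $\Rad(\F)=\E\sup_{f\in\F}|n^{-1}\sum_i\tau_if(T_i,X_i)|$. Maxima and minima are denoted by $\vee$ and $\wedge$. Constants $C$, and those implied by $\asymp$, depend only on the parameters $(c,s,L)$ introduced below. In the theorems, $Z_n=O_p(z_n)$ is meant uniformly: for every $\eta>0$ there are $M$ and $n_0$, depending only on $(\eta,c,s,L)$, such that $|Z_n|\le Mz_n$ with probability at least $1-\eta$ for $n\ge n_0$.

\section{Problem Statement and Background}

The data are $2n$ independent copies of $O=(Y,X,T)$. The outcome $Y$ is real, the treatment $T$ lies in $[0,1]$, and the covariate $X$ takes values in an arbitrary measurable space. Let $\mu(t,x)=\E(Y\mid T=t,X=x)$, let $\pi(t\mid x)$ be the conditional density of $T$, and put $w=1/\pi$. The target is $\psi(t)=\E(Y\mid \mathrm{do}(T=t))$.

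\begin{assump}\label{as:1}
(a) $1/c\le\pi\le c$ for a constant $c\ge2$. (b) Adjustment for $X$ removes all confounding, so that $\psi(t)=\E\mu(t,X)$.
\end{assump}

We are given a class $\Q$ of candidate regressions and a class $\U$ of candidate conditional densities, and we put $\W=\{1/p:p\in\U\}$. The classes may depend on $n$. For measurability we take them to be countable, for example networks with rational weights. Let $\nu$ be the product of Lebesgue measure on $[0,1]$ and the law of $X$. The approximation errors are
\[
a_\mu=\inf_{q\in\Q}\|q-\mu\|_{L^2(\nu)},\qquad a_\pi=\inf_{p\in\U}\|p-\pi\|_{L^2(\nu)},
\]
and $\bar a_\mu,\bar a_\pi$ denote the same quantities in the sup norm. We measure the size of a class by
\[
\Rn(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\tau_i(1+|Y_i|)f(T_i,X_i).
\]

\begin{remark}
The factor $1+|Y_i|$ accommodates unbounded outcomes. If $|Y|\le c$, then $\Rn(\F)\le(1+c)\Rad(\F)$. Adding a fixed bounded function to every member of $\F$ does not change $\Rn(\F)$.
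\end{remark}

Fix $s,L>0$ and let $\ell=\lceil s\rceil-1$. The H\"older ball $\Sigma$ consists of the functions $g$ on $[0,1]$ with $\|g^{(j)}\|_\infty\le L$ for $0\le j\le\ell$ and $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le L|t-t'|^{s-\ell}$. It is convex and compact in $L^2$. Throughout,
\[
\eps=n^{-s/(2s+1)},\qquad \kappa=\frac{2s+1}{2s+2},\qquad R_0=\eps^{1/\kappa}.
\]
Note that $nR_0^2=n^{1/(2s+1)^2}\to\infty$.

\section{Two-Sided Balancing}\label{sec:method}

Split the data into two halves of size $n$. Let $\P_n'$ be the empirical measure of the first half, and $\P_n$ that of the second half $(Y_i,X_i,T_i)_{i\le n}$. Put
\[
\|f\|_n^2=\P_nf^2,\qquad \nu_nf=\frac1n\sum_{i=1}^n\int_0^1f(t,X_i)\,dt .
\]
We also apply $\P_n$ and $\nu_n$ to arrays of curves $m=(m_1,\dots,m_n)$, reading $m(t,X_i)$ as $m_i(t)$, and we apply $\P_n$ to vectors in $\mathbb R^n$.

The estimator takes as inputs $(c,s,L)$ and upper bounds $R_\mu,R_\pi$ on the complexities of $\Q,\U$. It uses a tolerance $\lambda$, which is a sufficiently large constant depending only on $(c,s)$. Minimizations over a countable class are carried out measurably, to within $1/n$ of the infimum.

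\subsection{Test Functions in the Treatment}

Let $K=\lceil n^{1/(2s+1)}\rceil$. Let $\B$ be the space of functions that are polynomials of degree at most $\ell$ on each of $K$ equal subintervals of $[0,1]$, and let $(\varphi_k)$ be an orthonormal basis of $\B$. Define
\[
\cH(R)=\{h\in\B:\ \eps\|h\|_2+R\|h\|_\infty\le1\}\ \cup\ \{1/R,\,-1/R\},
\]
where the last two elements are constant functions. Put $\cH_\mu=\cH(R_\mu\vee R_0)$ and $\cH_\pi=\cH(R_\pi\vee R_0)$. The $L^2$ norm accounts for the dimension of $\B$, and the sup norm accounts for the complexity of the nuisance class.

\subsection{Calibrating the Outcome Fit}

\textbf{Step 1.} Let $\tilde\mu$ minimize $\P_n'(Y-q)^2$ over $q\in\Q$, and let $\tilde\pi$ minimize $-\P_n'\log p$ over $p\in\U$.

\medskip\noindent\textbf{Step 2.} Let $m$ minimize $\nu_n(m-\tilde\mu)^2$ over the arrays with $|m|\le c^3$ that satisfy
\begin{equation}\label{eq:cal}
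\big|\P_n'(huY)-\nu_n(hu\,m\tilde\pi)\big|\le\lambda\qquad\text{for all }h\in\cH_\pi,\ u\in\W.
\end{equation}
This is a projection onto a closed convex set. If the set is empty, put $m=0$. The array $m$ depends on the second half only through $X_1,\dots,X_n$.

\subsection{Weights and the Final Curve}

\textbf{Step 3.} Let $(\gamma,\hat u)$ minimize $\|\gamma-u\|_n$ over $u\in\W$ and $\gamma\in[1/c,c]^n$, subject to
\begin{equation}\label{eq:bal}
\big|\P_n(\gamma hf)-\nu_n(hf)\big|\le\lambda\qquad\text{for all }(h,f)\in(\cH_\mu\times\Q)\ \cup\ \big(\cH_\pi\times(\W\cup\{m\})\big).
\end{equation}
If no $\gamma$ is feasible, put $\gamma=1$. The weights do not use $Y_1,\dots,Y_n$.

\medskip\noindent\textbf{Step 4.} Put $\hat g=\sum_k\P_n(\gamma\varphi_kY)\,\varphi_k$, and let $\hat\psi$ be the $L^2$ projection of $\hat g$ onto $\Sigma$.

\medskip
We write $\hat\psi^{\max}$ for the variant whose objective in Step 3 is $\max_i|\gamma_i-u(T_i,X_i)|$.

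\section{Optimal Rates for the Whole ADRF}

\subsection{The Upper Bound}

Apart from sampling error, the error of $\hat g$ in a direction $h$ is $\P_n[h(\gamma-w)\mu]$. There are two ways to bound it. If $\mu$ is close to $\Q$, it is small because $\gamma$ and $w$ both balance $\Q$. If $w$ is close to $\W$, then so is $\gamma$, because $w$ competes in Step 3. We can then subtract $m$ from $\mu$, and (\ref{eq:cal}) makes $\mu-m$ nearly orthogonal to $h(\gamma-w)$. Both bounds hold for the same weights, so the estimator never has to choose between the models.

\begin{assump}\label{as:2}
(i) $|\mu|\le c$ and $\E(Y^2\mid T)\le c^2$.

(ii) $\psi\in\Sigma$.

(iii) Members of $\Q$ take values in $[-c,c]$, and members of $\U$ take values in $[1/c,c]$.

(iv) $\Rn(\Q)\le R_\mu$ and $\Rn(\U)\le R_\pi$, where $R_\mu,R_\pi\le c+c^2$.
\end{assump}

Part (iv) only names the complexities, since $\Rn\le c+c^2$ always holds. Define
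\[
\omega(A,B)=\min\{A,\ B,\ (AB)^\kappa\},
\]
\[
E_\mu=R_\mu^\kappa+\omega\big(a_\mu,\ a_\pi+\sqrt{R_\pi}\big),\qquad
E_\pi=R_\pi^\kappa+\omega\big(a_\pi,\ a_\mu+\sqrt{R_\mu}\big),
\]
and
\begin{equation}\label{eq:rate}
\rho_n=\rho_n(a_\mu,a_\pi,R_\mu,R_\pi)=\eps+\min\{E_\mu,E_\pi\}.
\end{equation}
For $R_\mu=R_\pi=R$ this has the order of (\ref{eq:equal}), by Lemma \ref{lem:rate}.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{align*}
\text{(a)}&\quad \|\hat\psi-\psi\|_2=O_p(\rho_n),\\
\text{(b)}&\quad \|\hat\psi^{\max}-\psi\|_2=O_p\big(\eps+(R_\mu\vee R_\pi)^\kappa+\bar a_\mu\bar a_\pi\big).
\end{align*}
\end{thm}

\begin{corollary}\label{cor:main}
Suppose that Assumptions \ref{as:1} and \ref{as:2}(i)--(iii) hold, that $Y$ is sub-Gaussian, and that $\Rad(\Q)$ and $\Rad(\U)$ are $O(n^{-1/2})$. Take $R_\mu=R_\pi=R_0$. If $a_\mu=0$ or $a_\pi=0$, then
\[
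\|\hat\psi-\psi\|_2=O_p\big(n^{-s/(2s+1)}\big).
\]
Whether or not either class is correct, $\|\hat\psi^{\max}-\psi\|_2=O_p(n^{-s/(2s+1)}+\bar a_\mu\bar a_\pi)$. In particular, for any fixed classes satisfying the hypotheses of Theorem 2 of \citet{nie}, both estimators have error $O_p(n^{-2/5})$.
\end{corollary}

\begin{remark}[\textbf{Comparison with product bounds}]
If $\U$ is misspecified, then $r_1r_2$ is of the order of $r_2$. For example, a H\"older ball $\Q$ of order $\sigma>(d+1)/2$ on $[0,1]^{d+1}$ has $\Rad(\Q)=O(n^{-1/2})$. The worst-case $r_2$ is then at least $n^{-\sigma/(2\sigma+d+1)}$ \citep{stone}, and this exponent can be arbitrarily close to $1/4$. If the classes vary with $n$, we still have $\bar a_\mu\bar a_\pi=O(r_1r_2)$, so the corollary implies the rate in (\ref{eq:old}). Taking each class to be a single, independently trained fit in Theorem \ref{thm:upper}(b) recovers the pseudo-outcome rate $\eps+r_1r_2$.
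\end{remark}

\begin{remark}[\textbf{On the assumptions}]
Only $\psi$ needs to be smooth. The classes need not be convex, and no fit needs to converge in the sup norm. For bounded outcomes, Appendix \ref{app:local} shows that $R_\mu$ and $R_\pi$ in (\ref{eq:rate}) can be replaced by squared critical radii, which are much smaller for networks of moderate size.
\end{remark}

\subsection{The Lower Bound}

\begin{thm}\label{thm:lower}
There are $c_1>0$ and $n_0$, depending only on $(c,s,L)$, with the following property. For all $n\ge n_0$, $a_\mu,a_\pi\in[0,1]$ and $R_\mu,R_\pi\in[\eps^2,1]$, there are finite classes $\Q,\U$ such that
\[
\inf_{\check\psi}\ \sup_{\P}\ \mathrm{Prob}\big(\|\check\psi-\psi\|_2\ge c_1\rho_n(a_\mu,a_\pi,R_\mu,R_\pi)\big)\ge\frac14 .
\]
The infimum is over all estimators based on $2n$ observations. The supremum is over the laws that satisfy Assumptions \ref{as:1} and \ref{as:2} with approximation errors at most $a_\mu,a_\pi$. The bound holds even if $X$ is known to be uniform on $[0,1]$ and $Y\in\{-1,1\}$.
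\end{thm}

\begin{remark}
The two theorems identify the minimax rate in the worst case over classes. A particular class may allow a faster rate. When one of two classes of complexity $R$ is correct, the rate $\eps$ can be guaranteed if and only if $R=O(R_0)$. For $s=2$ the threshold is $R_0=n^{-12/25}$.
\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Doubly Robust Estimation of the ADRF.}
\citet{kennedy17} introduced the pseudo-outcome for continuous treatments. \citet{semenova} and \citet{bonvini} analyze series and empirical risk minimization versions, whose error is a regression rate plus a product of estimation errors. Targeted regularization originates with \citet{shi}. It was extended to curves by \citet{nie} and to exponential dispersion outcomes by \citet{li}. Faster rates are available under specific structure, through higher-order influence functions for H\"older nuisances \citep{bonvini} or through kernel ridge regression for kernel classes \citep{kim}. Theorem \ref{thm:upper} concerns arbitrary classes.

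\textbf{Balancing and Calibration.}
Weights that balance an outcome class are well established \citep{zubizarreta,hirshberg}, including for continuous treatments \citep{sengupta}. Calibrating outcome values on one sample against moments from another, as in Step 2, appears in \citet{wang}; see also \citet{bradic}. \citet{liu} calibrate on both sides to estimate an average treatment effect when either of two sparse models is correct.

\textbf{General Classes and Scalar Parameters.}
The closest work is that of \citet{gu-sade} and \citet{gu-tame}. For the partial linear model, the latter proves the optimal rate $n^{-1/2}+a_\mu a_\pi+\delta^2$ for a class of critical radius $\delta$, and it gives extensions to the average treatment effect. It uses both balancing and cross-sample calibration. Its one-learner estimator chooses between the two according to the order of $a_\mu$ and $a_\pi$, and is tuned using their values. \citet{hu} determine the minimax risk in the partial linear model with two approximation errors and two complexities, which is the scalar counterpart of (\ref{eq:rate}). What we add is the rate for a curve, together with a single set of weights that attains both branches for a continuous treatment.

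\textbf{Proof Techniques.}
Our lower bound mixes over a hidden coordinate, as in sparse regression \citep{cai}, and confines the perturbation to a window, as in \citet{kennedy24}. Lower bounds for product rates \citep{balakrishnan} correspond to classes with one element, so they are consistent with Corollary \ref{cor:main}. Interpolation between the sup norm and the $L^2$ norm is a known tool in learning with nuisance functions; see \citet{vdl}.

\section{Conclusion}

One correct model of Rademacher complexity $O(n^{-1/2})$ is enough to estimate the ADRF at the rate of a randomized trial, and one need not know which model it is. With misspecified or larger classes the optimal rate is (\ref{eq:rate}). These results concern a new estimator, and we do not claim that functional targeted regularization attains them. They are also purely statistical: Steps 1--3 optimize over the classes, which may be computationally hard for neural networks.

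\appendix
\section{Appendix}

\subsection{On the hypotheses of Corollary \ref{cor:main}}

We deduce the corollary from Theorem \ref{thm:upper}. Let $\F$ be bounded by $c$. Truncating the multiplier $1+|Y|$ at a level $M$ and using the contraction principle gives
\[
\Rn(\F)\le M\,\Rad(\F)+c\,\E\big[(1+|Y|)\,1\{1+|Y|>M\}\big].
\]
Take $M$ to be a large multiple of $\sqrt{\log n}$. For both classes the right side is $O(\sqrt{\log n/n})=o(R_0)$. Thus Assumption \ref{as:2}(iv) holds with $R_\mu=R_\pi=R_0$ for large $n$. Since $R_0^\kappa=\eps$ and $\omega(0,B)=0$, the first two claims follow.

Now consider Assumption 2 of \citet{nie}. Its part (i) bounds $\mu$, $\pi$ and the classes as we require. Its part (ii) makes $Y-\mu(T,X)$ sub-Gaussian and independent of $T$, so $Y$ is sub-Gaussian and $\E(Y^2\mid T)$ is bounded. Its part (iii) bounds $\partial_t^2\mu$, so $\psi\in\Sigma$ with $s=2$ and a suitable $L$. Its part (iv) gives the Rademacher bounds, and states that $\hat\mu\in\Q$ or $\hat\pi\in\U$ is uniformly consistent. We have $\bar a_\mu\le\|\hat\mu-\mu\|_\infty$ and $\bar a_\pi\le\|\hat\pi-\pi\|_\infty$. For fixed classes this forces $\bar a_\mu=0$ or $\bar a_\pi=0$, which proves the last claim. For varying classes it gives $\bar a_\mu\bar a_\pi=O(r_1r_2)$. \qed

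\subsection{Technical Proofs}

\subsubsection{Notations and Definitions}

Let $\Pi$ be the $L^2$ projection onto $\B$. Put
\[
r_\mu=a_\mu+\sqrt{R_\mu},\qquad r_\pi=a_\pi+\sqrt{R_\pi}.
\]
For $h\in\B$ put $N_\mu(h)=\eps\|h\|_2+R_\mu\|h\|_\infty$, define $N_\pi(h)$ likewise, and let
\[
\Omega_h(A,B)=\min\{A\|h\|_2,\ B\|h\|_2,\ AB\|h\|_\infty\}.
\]
The symbol $\lesssim$ denotes an inequality up to a factor that is $O_p(1)$ and does not depend on $h$.

We use symmetrization, contraction and the Efron--Stein inequality in their standard forms \citep{blm}. We also use the vector contraction inequality of \citet{maurer}. It states that if $S$ is countable, and $\xi_i:S\to\mathbb R$ and $\zeta_i:S\to\mathbb R^2$ satisfy $|\xi_i(z)-\xi_i(z')|\le\|\zeta_i(z)-\zeta_i(z')\|$ in the Euclidean norm, then
\begin{equation}\label{eq:maurer}
\E\sup_{z\in S}\sum_i\tau_i\xi_i(z)\le\sqrt2\,\E\sup_{z\in S}\sum_i\sum_{j=1}^2\tau_{ij}\zeta_{ij}(z).
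\end{equation}
Suprema over $\cH(R)$ may be restricted to a countable dense subset.

\subsubsection{Useful Lemmas}

The first lemma controls all the empirical processes in the proof of Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:emp}
Suppose that Assumptions \ref{as:1} and \ref{as:2}(i) hold. Let $\F$ be a countable class with values in a bounded interval $I$, and let $R\ge\Rn(\F)\vee R_0$. Let $\A$ be a $\sigma$-field given which $O_1,\dots,O_n$ are independent. Let $G_i(o,z)$, for $o=(y,x,t)$ and $z\in I$, be $\A$-measurable random functions that are bounded in absolute value by $C_1(1+|y|)$ and are $C_1(1+|y|)$-Lipschitz in $z$. Put $\xi_i(h,f)=h(T_i)\,G_i(O_i,f(T_i,X_i))$ and
\[
Z=\sup_{h\in\cH(R),\,f\in\F}\Big|\frac1n\sum_{i=1}^n\big(\xi_i(h,f)-\E[\xi_i(h,f)\mid\A]\big)\Big|.
\]
Then $\mathrm{Prob}(Z>C')\le C'/(nR_0^2)$, where $C'$ depends only on $(C_1,c,s)$.
\end{lemma}

\begin{lemma}\label{lem:sieve}
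(a) $\|\Pi g\|_\infty\le C\|g\|_\infty$ for every bounded $g$.

(b) If $g/2\in\Sigma$, then $\|g-\Pi g\|_\infty\le C\eps$ and $\|g\|_\infty\le C\|g\|_2^{2-1/\kappa}$.

(c) Under Assumption \ref{as:1}, with probability $1-o(1)$, $\|h\|_n\le C\|h\|_2$ for all $h\in\B$.
\end{lemma}

\begin{lemma}\label{lem:rate}
Let $R_\mu,R_\pi\le c+c^2$, and put $x=\sqrt{R_\mu}$ and $y=\sqrt{R_\pi}$.

(a) $E_\mu\wedge E_\pi\asymp\omega(a_\mu,a_\pi)+\omega(x\wedge y,x\wedge y)+\omega(a_\mu\wedge y,y)+\omega(x,a_\pi\wedge x)$.

(b) Replacing each $R$ by $R\vee R_0$ and each $a$ by $a+1/n$ changes $\rho_n$ by at most a constant factor.

(c) $E_\mu\wedge\big(E_\pi+\omega(a_\pi,a_\pi)\big)\le C\,(E_\mu\wedge E_\pi)$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We first prove (a). Make the replacements of Lemma \ref{lem:rate}(b), which do not change the estimator. Then $R_\mu,R_\pi\ge R_0$ and $a_\mu,a_\pi\ge1/n$. There are nonrandom $q^*\in\Q$ and $p^*\in\U$ within $L^2(\nu)$ distance $a_\mu$ of $\mu$ and $a_\pi$ of $\pi$, respectively. Put $u^*=1/p^*$.

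Let $\A$ be generated by the first half of the data and by $X_1,\dots,X_n$. The fits $\tilde\mu,\tilde\pi,m$ are $\A$-measurable. For every bounded $\A$-measurable array $f$,
\begin{equation}\label{eq:cond}
\E[\P_nf\mid\A]=\nu_n(f\pi).
\end{equation}

\paragraph{The initial fits.}
Apply Lemma \ref{lem:emp} to the first half, with the trivial $\sigma$-field and the constant test function. With probability $1-o(1)$,
\[
\sup_{q\in\Q}|(\P_n'-\P)(q^2-2Yq)|\le CR_\mu,\qquad \sup_{p\in\U}|(\P_n'-\P)\log p|\le CR_\pi .
\]
The population excess risks are $\P(q-\mu)^2\asymp\nu(q-\mu)^2$ and
\[
\P\log(\pi/p)=\nu[\pi\log(\pi/p)-\pi+p]\asymp\nu(p-\pi)^2 .
\]
Comparing $\tilde\mu$ with $q^*$ and $\tilde\pi$ with $p^*$ gives
\begin{equation}\label{eq:pilot}
\|\tilde\mu-\mu\|_{L^2(\nu)}\lesssim r_\mu,\qquad\|\tilde\pi-\pi\|_{L^2(\nu)}\lesssim r_\pi .
\end{equation}

\paragraph{Feasibility.}
Put $e=\mu\pi-m\tilde\pi$. We claim that for a large enough constant $\lambda$, the following hold with probability $1-o(1)$:
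\begin{align}
|\P_n'(huY)-\nu_n(hu\mu\pi)|&\le\lambda&&\text{for all }h\in\cH_\pi,\ u\in\W,\label{eq:E1}\\
|\P_n(whf)-\nu_n(hf)|&\le\lambda&&\text{for all pairs $(h,f)$ in (\ref{eq:bal})},\label{eq:E2}\\
|\P_n(whue)-\nu_n(hue)|&\le\lambda&&\text{for all }h\in\cH_\pi,\ u\in\W.\label{eq:E3}
\end{align}
The map $p\mapsto1/p$ is bounded and Lipschitz on $[1/c,c]$. The arrays $m$ and $e$ are $\A$-measurable and bounded by constants that do not involve $\lambda$. So (\ref{eq:E2}) and (\ref{eq:E3}) follow from Lemma \ref{lem:emp} and (\ref{eq:cond}). The quantity in (\ref{eq:E1}) equals
\[
(\P_n'-\P)(huY)+(\P-\P_n)(hu\mu)+\big[\P_n(hu\mu)-\nu_n(hu\mu\pi)\big].
\]
The lemma applies to the first two terms with the trivial $\sigma$-field, and to the third with $\A$. This proves the claim, and we work on this event from now on.

By (\ref{eq:E1}), the array $m^\circ=\mu\pi/\tilde\pi$ is feasible in Step 2. Therefore
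\[
\|m-\mu\|_{L^2(\nu_n)}\le2\|\tilde\mu-\mu\|_{L^2(\nu_n)}+\|m^\circ-\mu\|_{L^2(\nu_n)}\lesssim r_\mu+r_\pi,
\]
by (\ref{eq:pilot}) and Markov's inequality given the first half. Further applications of Markov's inequality, using (\ref{eq:cond}) for $m$, give
\begin{equation}\label{eq:norms}
\|m-\mu\|_n\lesssim r_\mu+r_\pi,\quad \|\tilde\pi-\pi\|_n\lesssim r_\pi,\quad\|\mu-q^*\|_n\lesssim a_\mu,\quad\|w-u^*\|_n\lesssim a_\pi .
\end{equation}
Subtracting (\ref{eq:E1}) from (\ref{eq:cal}) gives $|\nu_n(hue)|\le2\lambda$ on $\cH_\pi\times\W$. By (\ref{eq:E3}) and homogeneity in $h$,
\begin{equation}\label{eq:orth}
|\P_n(whue)|\le3\lambda N_\pi(h)\qquad\text{for all }h\in\B,\ u\in\W.
\end{equation}

\paragraph{The weights.}
By (\ref{eq:E2}), the true weights $w$ are feasible in Step 3. Put
\[
\Delta=\gamma-w=v+b,\qquad v=\hat u-u^*,\qquad b=(\gamma-\hat u)-(w-u^*).
\]
Since $\gamma$ and $w$ are both feasible,
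\begin{equation}\label{eq:diff}
|\P_n(h\Delta f)|\le2\lambda\qquad\text{for all pairs $(h,f)$ in (\ref{eq:bal})}.
\end{equation}
Since $(w,u^*)$ competes in Step 3, we have $\|b\|_n\le2\|w-u^*\|_n+1/n$. Using (\ref{eq:diff}) with $h=1/R_\pi$ and $f=\hat u,u^*$, we get
\[
\|\Delta\|_n^2=\P_n(\Delta v)+\P_n(\Delta b)\le4\lambda R_\pi+\|\Delta\|_n\|b\|_n .
\]
It follows that
\begin{equation}\label{eq:weights}
\|b\|_n\lesssim a_\pi,\qquad\|\Delta\|_n\lesssim r_\pi,\qquad\|v\|_n\lesssim r_\pi .
\end{equation}

\paragraph{Bound on the variance terms.}
Let $V=Y-\mu(T,X)$. For $h\in\B$,
\begin{equation}\label{eq:decomp}
\langle\hat g-\psi,h\rangle=\P_n(\gamma hV)+(\P_n-\P)(wh\mu)+\P_n(h\Delta\mu),
\end{equation}
because $\P(wh\mu)=\langle\psi,h\rangle$. Given the first half and all the $(X_i,T_i)$, the weights are fixed and the $V_i$ are independent and centered. Also $\E(V^2\mid T)\le c^2$, and the density of $T$ is at most $c$. So at $h=\varphi_k$, each of the first two terms of (\ref{eq:decomp}) has unconditional second moment at most $C/n$. The dimension of $\B$ is at most $Cn\eps^2$. By Cauchy--Schwarz, both terms are $\lesssim\eps\|h\|_2$ in absolute value.

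\paragraph{Bound on the bias term.}
Let $f,g$ be vectors with entries bounded by $C$, such that $\|f\|_n\lesssim A$ and $\|g\|_n\lesssim B$. We may bound any one of the three factors of $hfg$ by its maximum and apply Cauchy--Schwarz to the other two. With Lemma \ref{lem:sieve}(c), this gives
\begin{equation}\label{eq:tri}
|\P_n(hfg)|\lesssim\Omega_h(A,B).
\end{equation}
We expand the last term of (\ref{eq:decomp}) in two ways:
\begin{align}
\P_n(h\Delta\mu)&=\P_n(h\Delta q^*)+\P_n[h\Delta(\mu-q^*)],\label{eq:side1}\\
\P_n(h\Delta\mu)&=\P_n(h\Delta m)+\P_n(hvwe)+\P_n[hv\,mw(\tilde\pi-\pi)]+\P_n[hb(\mu-m)].\label{eq:side2}
\end{align}
The second identity uses $\Delta=v+b$ and $\mu-m=we+mw(\tilde\pi-\pi)$. The first term in each line is bounded by (\ref{eq:diff}) and homogeneity. The term $\P_n(hvwe)$ is bounded by (\ref{eq:orth}). The other terms are bounded by (\ref{eq:tri}), using (\ref{eq:norms}) and (\ref{eq:weights}). Hence, simultaneously for all $h\in\B$,
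\begin{align}
|\langle\hat g-\psi,h\rangle|&\lesssim N_\mu(h)+\Omega_h(a_\mu,r_\pi),\label{eq:b1}\\
|\langle\hat g-\psi,h\rangle|&\lesssim N_\pi(h)+\Omega_h(r_\pi,r_\pi)+\Omega_h(a_\pi,r_\mu+r_\pi).\label{eq:b2}
\end{align}

\paragraph{The projection.}
Let $d=\hat\psi-\psi$, $D=\|d\|_2$ and $h=\Pi d$. The set $\Sigma$ is convex and contains $\psi$, so $\langle\hat g-\hat\psi,\psi-\hat\psi\rangle\le0$. Since $\hat g\in\B$, this gives
\[
D^2\le\langle\hat g-\psi,d\rangle=\langle\hat g-\psi,h\rangle-\langle\psi-\Pi\psi,d\rangle\le\langle\hat g-\psi,h\rangle+C\eps D .
\]
We have $\|h\|_2\le D$, and $\|h\|_\infty\le CD^{2-1/\kappa}$ by Lemma \ref{lem:sieve}. Consequently $D^2\lesssim R\|h\|_\infty$ implies $D\lesssim R^\kappa$, and $D^2\lesssim\Omega_h(A,B)$ implies $D\lesssim\omega(A,B)$. Insert (\ref{eq:b1}) or (\ref{eq:b2}), and bound the resulting sum by a multiple of its largest term. This yields
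\[
D\lesssim\eps+E_\mu
\]
and
\[
D\lesssim\eps+R_\pi^\kappa+\omega(r_\pi,r_\pi)+\omega(a_\pi,r_\mu+r_\pi)\lesssim\eps+E_\pi+\omega(a_\pi,a_\pi).
\]
Part (a) now follows from Lemma \ref{lem:rate}(c).

\paragraph{Part (b).}
Increase $\bar a_\mu,\bar a_\pi$ by $1/n$, and choose $q^*,p^*$ within these sup-norm distances of $\mu,\pi$. The modified objective gives $\max_i|b_i|\le C\bar a_\pi$. All the bounds above therefore hold with $\bar a$ in place of $a$.

Let $R=R_\mu\vee R_\pi$. The last term of (\ref{eq:side1}) is now $\lesssim\bar a_\mu r_\pi\|h\|_2$, and the last term of (\ref{eq:side2}) is $\lesssim\bar a_\pi(r_\mu+r_\pi)\|h\|_2$. The projection argument gives
\begin{align*}
D&\lesssim\eps+R^\kappa+\bar a_\mu(\bar a_\pi+\sqrt R),\\
D&\lesssim\eps+R^\kappa+\bar a_\pi^{2\kappa}+\bar a_\pi(\bar a_\mu+\bar a_\pi+\sqrt R).
\end{align*}
Use the first bound if $\bar a_\pi\ge\sqrt R$, and the second otherwise.
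\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It suffices to prove the bound separately for $\eps$ and for each of the four terms in Lemma \ref{lem:rate}(a), and then to use the classes constructed for the largest of the five.

Under $\P_0$, let $X$ and $T$ be uniform on $[0,1]$ and let $Y$ be a random sign, all independent. Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. Below, $c_0\le1/4$ is a sufficiently small positive constant. We use the testing inequalities in \citet[Chapter 2]{tsybakov}.

\paragraph{The term $\eps$.}
For $\sigma\in\{0,1\}^K$ put $g_\sigma(t)=c_0K^{-s}\sum_{k=1}^K\sigma_k\phi(Kt-k+1)$. These functions lie in $\Sigma$. Let $\P_\sigma$ have density $1+Yg_\sigma(T)$ with respect to $\P_0$, so that $\pi=1$ and $\mu=\psi=g_\sigma$. Take $\U=\{1\}$ and $\Q=\{g_\sigma\}$. Both approximation errors vanish, $\Rn(\U)=0$, and
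\[
\Rn(\Q)\le2c_0K^{-s}\cdot K\cdot(nK)^{-1/2}\le\eps^2\le R_\mu .
\]
The Varshamov--Gilbert bound gives at least $2^{K/8}$ vectors at mutual Hamming distance at least $K/8$. Their curves are at least $c_0K^{-s}\|\phi\|_2/\sqrt8$ apart. The Kullback--Leibler divergence of $\P_\sigma^{\otimes2n}$ from $\P_0^{\otimes2n}$ is at most $2n\|g_\sigma\|_2^2\le2c_0^2K$. Fano's inequality gives the claim for small $c_0$ and large $n$.

\paragraph{The other four terms.}
Let $x=\sqrt{R_\mu}$ and $y=\sqrt{R_\pi}$. Each of the four terms has the form $\omega(A,B)$ with $A,B\in[0,1]$ and
\begin{equation}\label{eq:AB}
\big(A\le a_\mu\ \text{ or }\ A\vee B\le x\big)\qquad\text{and}\qquad\big(B\le a_\pi\ \text{ or }\ A\vee B\le y\big).
\end{equation}
We may assume $AB>0$. Put
\[
\theta=\max\{A^2,B^2,(AB)^{1/(s+1)}\},\qquad \alpha=\frac{c_0B}{\sqrt\theta},\qquad\beta=\frac{c_0A}{\sqrt\theta},\qquad\phi_\theta(t)=\phi(t/\theta).
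\]
Then $\theta\le1$, $\alpha,\beta\le1/4$, $\alpha\beta\le c_0^2\theta^s$ and $AB/\sqrt\theta=\omega(A,B)$.

Let $\eta_1(X),\eta_2(X),\dots$ be the binary digits of $X$, coded as signs. For $j=1,\dots,J$, with $J=\lceil4\exp(2n(A^2+B^2))\rceil$, define
\[
\frac{d\P_j}{d\P_0}=1+\eta_j(X)\,\phi_\theta(T)\,(\alpha+\beta Y).
\]
Under $\P_j$ the marginal laws of $X$ and of $T$ remain uniform, and
\[
\pi_j=1+\alpha\eta_j\phi_\theta,\qquad \mu_j=\frac{\beta\eta_j\phi_\theta}{1+\alpha\eta_j\phi_\theta},\qquad
\psi_j=-\frac{\alpha\beta\,\phi_\theta^2}{1-\alpha^2\phi_\theta^2}.
\]
The curve $\psi_j$ is the same for all $j\ge1$. Each derivative of $\phi^2/(1-\alpha^2\phi^2)$ is bounded uniformly in $\alpha\le1/4$, and $\alpha\beta\le c_0^2\theta^s$. Hence $\psi_j\in\Sigma$ for small $c_0$. Its distance from the curve $\psi_0=0$ of $\P_0$ satisfies
\begin{equation}\label{eq:sep}
\|\psi_j\|_2\ge\alpha\beta\sqrt\theta\,\|\phi^2\|_2=c_0^2\|\phi^2\|_2\,\omega(A,B).
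\end{equation}

We now choose the classes. If $A\le a_\mu$, take $\Q=\{0\}$. It has complexity zero, and $\|\mu_j\|_{L^2(\nu)}\le2c_0A\le a_\mu$. Otherwise $A\vee B\le x$ by (\ref{eq:AB}), and we take $\Q=\{0,\mu_1,\dots,\mu_J\}$, which has no approximation error. We have $|\mu_j|\le2\beta\,1\{t\le\theta\}$. The maximal inequality for finitely many Rademacher sums, followed by Jensen's inequality, shows that under each of $\P_0,\dots,\P_J$,
\[
\Rn(\Q)\le4\beta\sqrt\theta\,\sqrt{\frac{2\log(J+1)}{n}}\le Cc_0A\big(n^{-1/2}+A+B\big)\le x^2 .
\]
The last step uses $x\ge\eps\ge n^{-1/2}$. In the same way, take $\U=\{1\}$ if $B\le a_\pi$, and $\U=\{1,\pi_1,\dots,\pi_J\}$ otherwise. The same bounds apply to the functions $\pi_j-1$. Thus $\P_0,\dots,\P_J$ all belong to the model.

Finally, for $j,k\ge1$,
\[
\P_0\Big[\frac{d\P_j}{d\P_0}\frac{d\P_k}{d\P_0}\Big]=1+1\{j=k\}\,\theta\|\phi\|_2^2(\alpha^2+\beta^2).
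\]
So the $\chi^2$ divergence of $J^{-1}\sum_j\P_j^{\otimes2n}$ from $\P_0^{\otimes2n}$ is at most $J^{-1}\exp(2n(A^2+B^2))\le1/4$. Their total variation distance is then at most $1/4$. By Le Cam's inequality, under one of these laws any estimator errs by at least half of (\ref{eq:sep}) with probability at least $3/8$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:emp}}

\begin{proof}
Put $M_i=1+|Y_i|$. Every $h\in\cH(R)$ has $\|h\|_\infty\le1/R$, so
\[
|\xi_i(h,f)-\xi_i(h',f')|\le C_1M_i\big(|h-h'|(T_i)+R^{-1}|f-f'|(T_i,X_i)\big).
\]
Since $\cH(R)$ is symmetric, the absolute value in $Z$ can be dropped. Symmetrization given $\A$, followed by (\ref{eq:maurer}), gives $\E[Z\mid\A]\le4C_1\E[U\mid\A]$, where
\[
U=\E_\tau\sup_{h\in\cH(R)}\frac1n\sum_i\tau_iM_ih(T_i)+\frac1R\,\E_\tau\sup_{f\in\F}\frac1n\sum_i\tau_iM_if(T_i,X_i).
\]
The second term has mean at most $1$. Every $h\in\cH(R)$ other than $\pm1/R$ has $\|h\|_2\le1/\eps$. So the mean of the first term is at most
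\[
\frac1{\eps}\Big(\frac1n\sum_k\E\, M_1^2\varphi_k(T_1)^2\Big)^{1/2}+\frac1R\Big(\frac{\E M_1^2}n\Big)^{1/2}\le C\Big(\frac{\sqrt{K/n}}{\eps}+\frac1{R\sqrt n}\Big)\le C.
\]

Replacing $O_i$ by $O_i^*$ changes $U$ by at most $2(M_i+M_i^*)(1+\sup_I|z|)/(nR)$. We may translate $I$ and $\F$ together without changing $\Rn(\F)$ or $U$; in every application $I\subset[-c,c]$, and we take this as part of the hypothesis that $I$ is bounded. With $\A$ held fixed, the replacement changes $Z$ by at most $C_1(M_i+M_i^*)/(nR)$. The Efron--Stein inequality, used unconditionally for $U$ and conditionally for $Z$, gives
\[
\mathrm{Var}\big(\E[U\mid\A]\big)\le\mathrm{Var}(U)\le\frac{C}{nR^2},\qquad \E\big(Z-\E[Z\mid\A]\big)^2\le\frac{CC_1^2}{nR^2}.
\]
By Chebyshev's inequality, $Z\le1+4C_1(\E U+1)$ outside an event of probability at most $C'/(nR^2)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:sieve}}

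\begin{proof}
Let $\Pi_J$ be the analogue of $\Pi$ with $J$ equal intervals. On an interval $I$ of length $1/J$, a polynomial $p$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:poly}
\sup_Ip^2\le CJ\int_Ip^2,
\end{equation}
by scaling and the equivalence of norms in finite dimension. The projection acts on each interval separately and contracts $L^2(I)$. Hence $\|\Pi_Jg\|_\infty\le C\min\{\|g\|_\infty,\sqrt J\|g\|_2\}$, which gives (a).

If $g/2\in\Sigma$, piecewise Taylor approximation and (a) give $\|g-\Pi_Jg\|_\infty\le CJ^{-s}$. Therefore $\|g\|_\infty\le C(J^{-s}+\sqrt J\|g\|_2)$ for every $J\ge1$. For $g\ne0$ take $J=\lceil\|g\|_2^{-2/(2s+1)}\rceil$. Since $\|g\|_2\le2L$ and $2s/(2s+1)=2-1/\kappa$, this proves (b).

For (c), each of the $K$ intervals has probability at most $c/K$. By the Chernoff bound, all of them have empirical mass at most $2c/K$, except with probability $K\exp(-cn/(3K))=o(1)$. On this event, sum (\ref{eq:poly}) over the intervals.
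\end{proof}

\subsubsection{Proof of Lemma \ref{lem:rate}}

\begin{proof}
The function $\omega$ is symmetric. In each argument it is nondecreasing, concave and zero at zero, so it is subadditive. For bounded $z$ we have $\omega(z,z)\asymp z^{2\kappa}$, since $2\kappa>1$. Hence
\[
E_\mu\asymp\omega(x,x)+\omega(a_\mu,a_\pi)+\omega(a_\mu,y),\qquad
E_\pi\asymp\omega(y,y)+\omega(a_\mu,a_\pi)+\omega(x,a_\pi).
\]

(a) By symmetry assume $x\le y$. The sum in (a) then has the order of
\[
F=\omega(a_\mu,a_\pi)+\omega(x,x)+\omega(a_\mu\wedge y,y),
\]
and $F\le C(E_\mu\wedge E_\pi)$ by monotonicity. If $a_\mu\le y$, then $E_\mu\asymp F$. If $a_\mu>y$, then $\omega(x,a_\pi)\le\omega(a_\mu,a_\pi)$, so $E_\pi\asymp F$.

(b) After $x$ and $y$ are raised to at least $\sqrt{R_0}$, each term in (a) is either unchanged or at most $\omega(\sqrt{R_0},\sqrt{R_0})=\eps$. For the approximation errors, use $\omega(A+1/n,B)\le\omega(A,B)+1/n$.

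(c) If $a_\pi\le x\vee y$, then $\omega(a_\pi,a_\pi)\le\omega(y,y)+\omega(x,a_\pi)\le CE_\pi$. Otherwise $\omega(x,x)\le\omega(x,a_\pi)$ and $\omega(a_\mu,y)\le\omega(a_\mu,a_\pi)$, so $E_\mu\le CE_\pi$.
\end{proof}

\subsection{Additional Results}\label{app:local}

We finish with the localized form of Theorem \ref{thm:upper}(a). For a class $\F$ let $\mathcal S=\{z(f-f'):z\in[0,1],\ f,f'\in\F\}$ and $\mathcal S_r=\{g\in\mathcal S:\P g^2\le r^2\}$. Call $\delta>0$ a \emph{critical radius} of $\F$ if $\Rad(\mathcal S_\delta)\le\delta^2$ \citep{bartlett}. By scaling, $\Rad(\mathcal S_r)\le r\delta$ for all $r\ge\delta$.

\begin{thm}\label{thm:local}
Suppose that Assumptions \ref{as:1} and \ref{as:2}(i)--(iii) hold and that $|Y|\le c$. Let $\delta_\mu,\delta_\pi\le1$ be known critical radii of $\Q$ and $\W$. There is an estimator based on $3n$ observations, which does not use $a_\mu$ or $a_\pi$, with $L^2$ error $O_p\big(\rho_n(a_\mu,a_\pi,\delta_\mu^2,\delta_\pi^2)\big)$.
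\end{thm}

\begin{proof}
By Lemma \ref{lem:rate}(b) we may assume $\delta_\mu^2,\delta_\pi^2\ge R_0$. We use the extra $n$ observations, with empirical measure $\P_n''$, to shrink the classes. Let $(\F,f_0,\Lambda f,a,\delta)$ stand for either
\[
\big(\Q,\ \mu,\ Yf(T,X),\ a_\mu+1/n,\ \delta_\mu\big)\quad\text{or}\quad\Big(\W,\ w,\ \int_0^1f(t,X)\,dt,\ a_\pi+1/n,\ \delta_\pi\Big).
\]
In both cases $\P\Lambda f=\P(f_0f)$, and there is $f^*\in\F$ with $\|f^*-f_0\|_{L^2(\P)}\le Ca$. Put
\[
Z(g)=|(\P_n''-\P)g^2|+2\,|(\P_n''-\P)(\Lambda g-f^*g)|.
\]
Symmetrization and contraction give $\E\sup_{\mathcal S_r}Z\le Cr\delta$ for $r\ge\delta$. In the second case one first applies Jensen's inequality, using $\Lambda g=\E[wg\mid X]$. By Efron--Stein, the variance of this supremum is at most $C/n$. So for $r\ge C_2\delta$ with $C_2$ large, the supremum exceeds $r^2/8$ with probability at most $C/(nr^4)$. Take a union bound over $r=2^jC_2\delta$, $j\ge0$. With probability at least $1-C/(nR_0^2)$,
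\begin{equation}\label{eq:iso}
Z(g)\le\tfrac12\P g^2+C\delta^2\qquad\text{for all }g\in\mathcal S.
\end{equation}

Let $\bar f$ minimize $\P_n''(f^2-2\Lambda f)$ over $\F$, and put $g=\bar f-f^*$. Then $\P_n''[g^2-2(\Lambda g-f^*g)]\le1/n$. With (\ref{eq:iso}), this gives $\frac12\P g^2\le2\P[(f_0-f^*)g]+C\delta^2$. By Cauchy--Schwarz and (\ref{eq:iso}) again, both $\P g^2$ and $\P_n''g^2$ are at most $C_3(a+\delta)^2$. Define
\[
\F_{\rm loc}=\{f\in\F:\ \P_n''(f-\bar f)^2\le4C_3\delta^2\}.
\]
If $a\le\delta$, this class contains $f^*$. If $a>\delta$, its member $\bar f$ is within $Ca$ of $f_0$. In either case its approximation error is at most $Ca$. By (\ref{eq:iso}), $\F_{\rm loc}-\bar f\subset\mathcal S_{C\delta}$, so $\Rn(\F_{\rm loc})\le C\delta^2$.

Since $u\mapsto1/u$ is Lipschitz on $[1/c,c]$, both bounds pass from $\W_{\rm loc}$ to $\U_{\rm loc}=\{1/u:u\in\W_{\rm loc}\}$. Now apply Theorem \ref{thm:upper}(a) to $\Q_{\rm loc}$ and $\U_{\rm loc}$, conditionally on the extra observations.
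\end{proof}

Bounded classes of pseudo-dimension $W$ have a critical radius with $\delta^2=O(W\log n/n)$. Take $s=2$, and suppose that one of two such classes is correct. Theorem \ref{thm:local} gives the rate $n^{-2/5}+(W\log n/n)^{5/6}$, which is optimal as long as $W\log n=O(n^{13/25})$. A product bound with the usual regression error $(W\log n/n)^{1/2}$ requires $W\log n=O(n^{1/5})$.

\end{document}
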